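# Sharp bias bounds for quadratic spectral estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag-window, multitaper and Welch estimators of a power spectral density are all quadratic forms in the data. Astfalck, Sykulski & Cripps (2024b) state that any such estimator has bias $\mathcal O(\log\zeta/\zeta)$, where $\zeta$ is its effective sample size. We show that $\zeta$ alone does not control the bias, and find what does. For every quadratic estimator, sample size and frequency, the bias is at most of order $\min\{A\chi/\zeta,(\chi/\zeta)^{1/2}\}$. Here $\chi$ counts the oscillations of the tapers per degree of freedom and $A$ is a peak factor. The bound is sharp in all three quantities, and when $A$ and $\chi$ are bounded it removes the logarithm. For Slepian multitapers we find the exact order of the worst-case bias, $K/n+(KW/n)^{1/2}$, for every number of tapers $K$ and every bandwidth $W$. Finally, every quadratic estimator can be corrected to have bias of order $(\chi/\zeta)^r$, simultaneously for all degrees of smoothness $r$. No correction, linear or otherwise, does better in general.

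## 1 Quadratic Estimators and Their Effective Sample Size

Let $X_0,\dots,X_{n-1}$ be observations of a real stationary process with mean zero, auto-covariance sequence $\gamma(\tau)$ and power spectral density $f(\omega)=\sum_\tau\gamma(\tau)e^{-i\omega\tau}$. For $r>0$ write $\|\gamma\|_r=\sum_\tau|\tau|^r|\gamma(\tau)|$. Unless stated otherwise we work under the assumption of Astfalck et al. (2024b).

**Assumption 1.** The process is linear, $X_t=\sum_i\psi_i\epsilon_{t-i}$ with $\sum_i\psi_i^2<\infty$. The $\epsilon_t$ are independent and identically distributed with mean zero, unit variance and finite fourth moment, and $\|\gamma\|_1<\infty$.

Vectors and matrices are extended by zeros outside the indices $0,\dots,n-1$. The symbols $\lesssim$ and $\asymp$ conceal absolute constants only.

**Definition 1.** Let $Q$ be a real symmetric $n\times n$ matrix of unit trace, not necessarily positive semi-definite. The associated quadratic spectral estimator is
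$$I_Q(\omega)=\sum_{s,t}Q_{s,t}X_sX_te^{-i\omega(s-t)}.$$
Write $Q=\sum_{k=0}^{K-1}d_kh_kh_k^{\mathrm T}$ with orthonormal tapers $h_k$, and put
$$w(\tau)=\sum_tQ_{t,t+\tau},\qquad \nu(\tau)=\sum_tQ_{t,t+\tau}^2 .$$
The factor of variance reduction $M$ and the effective sample size $\zeta$ are given by
$$\frac1M=\sum_kd_k^2=\sum_\tau\nu(\tau),\qquad \frac1\zeta=M\sum_{j,k,t}d_jd_kh_{j,t}^2h_{k,t}^2=M\nu(0). \tag{1}$$

Thus $1/\zeta$ is the bandwidth in equation (9) of Astfalck et al. (2024b). Taking expectations gives the standard identity
$$\mathrm{bias}[I_Q(\omega)]=-\sum_\tau\{1-w(\tau)\}\gamma(\tau)\cos\omega\tau. \tag{2}$$

Bias has mostly been studied one family of estimators at a time; Percival & Walden (2020) give a general account. Lag-windows are treated by Parzen (1957) and Politis & Romano (1995), sinusoidal multitapers by Riedel & Sidorenko (1995), and Welch's estimator by Astfalck et al. (2024a). Abreu & Romero (2017) and Karnik et al. (2022) give non-asymptotic bounds for the Slepian multitapers of Thomson (1982). Lamperski (2023) allows general $Q$, with conditions imposed directly on $w$.

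Proposition 1 of Astfalck et al. (2024b) proposes a single law for the whole class: under Assumption 1, the bias at any $\omega\ne0,\pm\pi$ is $\mathcal O(\log\zeta/\zeta)$. There are two separate obstructions to such a law.

**Example 1 (Sign reversal).** Replacing $Q_{s,t}$ by $(-1)^{s-t}Q_{s,t}$ leaves the $d_k$, $M$ and $\zeta$ unchanged, but turns $I_Q(\omega)$ into $I_Q(\omega+\pi)$. Apply this to Bartlett's estimator, for which $\zeta$ is the segment length. As $\zeta\to\infty$ the bias tends to $f(\omega+\pi)-f(\omega)$, which need not vanish.

**Example 2 (A peaked Welch estimator).** Take integers $K,B\ge1$ and $\ell\ge2$, and a number $y\in[\ell^{-1},\ell^{-1/2}]$. Let $u$ be the positive unit vector of length $\ell$ with $u_0^2=y$ and all other entries equal, so that $1/\ell\le\sum_iu_i^4\le2/\ell$. Form a taper by appending $\ell$ zeros to $u$, repeating the result $B$ times and dividing by $B^{1/2}$. Welch's estimator with this taper and $K$ disjoint segments has
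$$M=K,\qquad \zeta=\frac{B}{\sum_iu_i^4}\in\Big[\frac{B\ell}2,B\ell\Big],\qquad 1-w(1)=\frac12\sum_i(u_i-u_{i-1})^2\ge\frac y2. \tag{3}$$
Take $B=1$ and $y=\ell^{-1/2}$, so that the taper is non-negative and monotone. For the fixed process $X_t=\epsilon_t+\epsilon_{t-1}$, (2) gives an absolute bias of at least $(2\zeta)^{-1/2}|\cos\omega|$.

We show next that oscillation and peakedness are the only obstructions, and that in their absence the logarithm is not needed.

## 2 Bias Properties

Define $\kappa=\max_{\tau\ge1}|1-w(\tau)|/\tau$. By (2),
$$|\mathrm{bias}[I_Q(\omega)]|\le\kappa\|\gamma\|_1\quad\text{for all }\omega .$$
Equality holds at $\omega=0$ for $X_t=\epsilon_t+\epsilon_{t-\tau}$, where $\tau$ attains the maximum. Hence $\kappa$ is exactly the worst-case bias per unit of $\|\gamma\|_1$. By continuity, excluding $\omega=0,\pm\pi$ does not change it.

We also use the familiar bound
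$$\mathrm{var}[I_Q(\omega)]\le\max(2,\mathrm E\epsilon_0^4-1)\,(\max f)^2/M. \tag{4}$$
Indeed, the map from $\epsilon$ to $(X_0,\dots,X_{n-1})$ has squared operator norm at most $\max f$. So $I_Q(\omega)=\sum_{i,j}G_{i,j}\epsilon_i\epsilon_j$ for a real symmetric $G$ with $\sum G_{i,j}^2\le(\max f)^2/M$. The variance of this form is $2\sum_{i\ne j}G_{i,j}^2+(\mathrm E\epsilon_0^4-1)\sum_iG_{i,i}^2$.

Collect the tapers at time $t$ into the vector $v_t=(|d_k|^{1/2}h_{k,t})_{k<K}$, and put $q_t=|v_t|^2$. Since $1-w(\tau)=\frac12\sum_kd_k\sum_t(h_{k,t}-h_{k,t+\tau})^2$,
$$|1-w(\tau)|\le\frac12\sum_t|v_t-v_{t+\tau}|^2. \tag{5}$$
If $Q$ is positive semi-definite then $Q_{s,t}=v_s^{\mathrm T}v_t$, equality holds in (5), and $0\le1-w(\tau)\le2$.

**Definition 2.** Let $g_t=v_t^{\mathrm T}\xi$, with $\xi$ standard Gaussian, be a random combination of the tapers. Let $Z$ be the expected number of sign changes of $\{g_t\}$, zeros being discarded. Let $P$ be the largest number of runs of consecutive integers in any of the sets $\{t:q_t>x\}$, $x>0$; it is at most the number of peaks of $\{q_t\}$. Put
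$$N=P+cZ,\qquad c=\pi\max_{0<\theta\le\pi}\frac{1-\cos\theta}{\theta}=2.276\ldots .$$
The *oscillation index* and the *peak factor* of $Q$ are
$$\chi=\frac NM\cdot\frac{\sum_tq_t^2}{\nu(0)},\qquad A=\frac{\max_tq_t}{\sum_tq_t^2}.$$

For positive semi-definite $Q$ we have simply $q_t=Q_{t,t}$ and $\chi=N/M$, with $A=1$ when the diagonal is flat. For every $Q$, (1) gives
$$\chi/\zeta=N\sum_tq_t^2,\qquad A\chi/\zeta=N\max_tq_t. \tag{6}$$
Finally, let $D(x)$ be the sum of the $x$ largest $q_t$, interpolated linearly:
$$D(x)=\max\Big\{\sum_t\alpha_tq_t:\ 0\le\alpha_t\le1,\ \sum_t\alpha_t\le x\Big\}=\int_0^\infty\min\big(x,\#\{t:q_t>z\}\big)\,\mathrm dz .$$

**Theorem 1.** *For every quadratic spectral estimator and every $\tau\ge1$,*
$$|1-w(\tau)|\le D(P\tau)+2D(cZ\tau/2)\le\min\Big\{\frac{A\chi\tau}{\zeta},\Big(\frac{3\chi\tau}{\zeta}\Big)^{1/2}\Big\}. \tag{7}$$
*Consequently, under Assumption 1 and at every frequency,*
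$$|\mathrm{bias}[I_Q(\omega)]|\le\kappa\|\gamma\|_1,\qquad \kappa\le\min\Big\{\frac{A\chi}{\zeta},\Big(\frac{3\chi}{\zeta}\Big)^{1/2}\Big\}. \tag{8}$$
*If $Q$ is positive semi-definite then also $\kappa\ge1/(4A\zeta)$.*

*Proof.* Fix $\tau$. Let $\theta_t\in[0,\pi]$ be the angle between $v_t$ and $v_{t+\tau}$, taken to be zero if either vector vanishes, and put $e_t=1-\cos\theta_t\in[0,2]$. Then
$$\tfrac12|v_t-v_{t+\tau}|^2=\tfrac12\big(q_t^{1/2}-q_{t+\tau}^{1/2}\big)^2+(q_tq_{t+\tau})^{1/2}e_t\le\tfrac12|q_t-q_{t+\tau}|+\tfrac12(q_t+q_{t+\tau})e_t .$$
We sum the last two terms separately.

The differences $q_t-q_{t+\tau}$ sum to zero, so
$$\frac12\sum_t|q_t-q_{t+\tau}|=\sum_t(q_t-q_{t+\tau})_+=\int_0^\infty\#\{t:q_t>z\ge q_{t+\tau}\}\,\mathrm dz .$$
Each $t$ counted here is among the last $\tau$ points of a run of $\{t:q_t>z\}$. The count is therefore at most $\min(P\tau,\#\{t:q_t>z\})$, and the integral is at most $D(P\tau)$.

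By the rotational invariance of $\xi$, $\mathrm{pr}(g_tg_{t+\tau}<0)=\theta_t/\pi$. Within one residue class modulo $\tau$ the intervals $[t,t+\tau]$ have disjoint interiors. So the number of $t$ in that class with $g_tg_{t+\tau}<0$ is at most the number of sign changes of $\{g_t\}$. Summing over the classes gives $\sum_t\theta_t\le\pi Z\tau$, and hence $\sum_te_t\le cZ\tau$. The weights $\alpha_t=(e_t+e_{t-\tau})/4$ lie in $[0,1]$ and sum to at most $cZ\tau/2$. Therefore
$$\frac12\sum_t(q_t+q_{t+\tau})e_t=2\sum_t\alpha_tq_t\le2D(cZ\tau/2).$$
With (5), this proves the first inequality in (7).

Clearly $D(x)\le x\max_t q_t$, and the Cauchy–Schwarz inequality gives $D(x)\le(x\sum_tq_t^2)^{1/2}$. Since $P^{1/2}+(2cZ)^{1/2}\le(3N)^{1/2}$, the second inequality in (7) follows from (6). Dividing by $\tau$ gives (8).

Now let $Q$ be positive semi-definite. The Frobenius norm satisfies $\|aa^{\mathrm T}-bb^{\mathrm T}\|_F\le(|a|+|b|)|a-b|$, so
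$$\nu(0)-\nu(\tau)=\frac12\sum_t\|v_tv_t^{\mathrm T}-v_{t+\tau}v_{t+\tau}^{\mathrm T}\|_F^2\le4\{1-w(\tau)\}\max_tq_t\le4A\kappa|\tau|\,\nu(0).$$
Hence $\zeta=\sum_\tau\nu(\tau)/\nu(0)\ge\sum_\tau(1-|\tau|/x)_+$ with $x=1/(4A\kappa)$. With $m=\lfloor x\rfloor$, the last sum equals $x+(x-m)(m+1-x)/x\ge x$. ∎

The identity $\mathrm{pr}(g_tg_{t+\tau}<0)=\theta_t/\pi$ is Sheppard's formula. Its use in counting zeros is classical; see Kedem (1994) and Edelman & Kostlan (1995). Here we apply it to the tapers rather than to the data.

**Proposition 1.** *The estimators of Example 2 satisfy*
$$B\le\chi\le2.14B,\qquad y\ell/2\le A\le y\ell,\qquad \kappa\ge A\chi/(5\zeta).$$
*Moreover, $\kappa=A\chi/\zeta$ for the raw periodogram, and the bound $\kappa\le A\chi/\zeta$ fails if $c$ is replaced by any smaller number.*

*Proof.* In Example 2, $P=BK$. The sign of $g_t$ is constant on the support of each segment's taper and independent between segments, so $Z=(K-1)/2$. Thus $BK\le N\le2.14BK$. Next, $A=y/\sum_i u_i^4$. By (6) and (3), $A\chi/\zeta=Ny/(BK)\le2.14y\le5\kappa$.

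The raw periodogram has $N=1$ and $q_t=\kappa=1/n$. For the last claim take $Q_{s,t}=n^{-1}\cos\{\theta(s-t)\}$, where $\theta$ attains the maximum defining $c$. Then $q_t=1/n$, $P=1$ and $Z=(n-1)\theta/\pi$. As $n\to\infty$, $1-w(1)\to1-\cos\theta=c\theta/\pi$, whereas $(P+c'Z)/n\to c'\theta/\pi$ for any $c'<c$. ∎

As $B$, $\ell$ and $y$ vary, $\chi$ takes every order between $1$ and $\zeta$. Likewise $A$ takes every order between $1$ and $(\zeta/\chi)^{1/2}$, the point at which the two terms in (8) meet. The value of $M$ is arbitrary. Thus (8) is the exact worst-case order throughout this range.

The rate $\log\zeta/\zeta$ belongs to a weaker hypothesis than Assumption 1.

**Corollary 1.** *Let $Q$ be positive semi-definite. In place of Assumption 1, suppose only that $|f(\omega+\eta)-f(\omega)|\le C|\eta|$ for $|\eta|\le\pi$, at the frequency $\omega$ of interest. Then*
$$|\mathrm{bias}[I_Q(\omega)]|\le\frac{2C}{\pi}\kappa\Big(5+\log\frac2\kappa\Big),$$
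*which is $\mathcal O(\log\zeta/\zeta)$ when $A\chi$ is bounded.*

*Proof.* The spectral window $\mathcal H(\eta)=(2\pi)^{-1}\sum_\tau w(\tau)e^{-i\eta\tau}$ is an even probability density on $[-\pi,\pi]$, so the absolute bias is at most $C\int|\eta|\mathcal H(\eta)\,\mathrm d\eta$. The Fourier series $|\eta|=(4/\pi)\sum_{\tau=1,3,\dots}(1-\cos\tau\eta)/\tau^2$ gives
$$\int|\eta|\mathcal H(\eta)\,\mathrm d\eta=\frac4\pi\sum_{\tau=1,3,\dots}\frac{1-w(\tau)}{\tau^2}\le\frac4\pi\sum_{\tau=1,3,\dots}\frac{\min(\kappa\tau,2)}{\tau^2}.$$
Here $\kappa\le2$. In the last sum, the terms with $\tau\le2/\kappa$ contribute at most $\kappa\{1+\frac12\log(2/\kappa)\}$, and the rest at most $3\kappa/2$. ∎

For Bartlett's estimator with $f(\eta)=|\eta|$ and $\omega=0$, the integral above is the bias itself and is asymptotic to $(2/\pi)\log\zeta/\zeta$. This is the classical behaviour of Fejér means, and shows that the leading constant is sharp.

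**Remark 1.** For positive semi-definite estimators with bounded $A$ and $\chi$, Theorem 1 shows that the worst-case bias has exact order $1/\zeta$. If also $M\zeta\asymp n$, then (4) and the choice $\zeta\asymp n^{1/3}$ give mean-squared-error $\mathcal O(n^{-2/3})$, with no logarithm. The next three examples recover known orders from Theorem 1. The first two apply it to a single taper, so they need no bound on the index of the full matrix.

**Example 3 (Welch's estimator with any overlap).** Let $h$ be a non-negative unimodal taper of length $L$. Then $hh^{\mathrm T}$ has $N=1$, so $\kappa\le\max_th_t^2$. Averaging over shifts $h^m$ of $h$ leaves $w$ unchanged. Summing $(\sum_th_t^mh_t^{m'})^2\le L\sum_t(h_t^mh_t^{m'})^2$ over $m,m'$ shows that $\zeta\le L$. Hence $\kappa\le(L\max_th_t^2)/\zeta$, with equality for Bartlett's estimator.

**Example 4 (Lag-window).** Let $Q_{s,t}=\lambda(s-t)h_sh_t$, with $h$ non-negative and unimodal. Suppose that $|1-\lambda(\tau)|\le\beta|\tau|/L$, $\sum_\tau\lambda(\tau)^2\le\beta L$ and $\max_th_t^2\le\beta/L$; flat-top sequences are allowed. Then $w(\tau)=\lambda(\tau)\sum_th_th_{t+\tau}$, so $\kappa\le2\beta/L$. Also $\nu(\tau)\le\lambda(\tau)^2\nu(0)$, so $\zeta\le\beta L$. Hence $\kappa\le2\beta^2/\zeta$.

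**Example 5 (Sinusoidal multitaper).** Let $h_{k,t}=\{2/(n+1)\}^{1/2}\sin\{(k+1)z_t\}$ with $z_t=\pi(t+1)/(n+1)$, and take any weights $d_k\ge0$. Then $g_t/\sin z_t$ is a polynomial in $\cos z_t$ of degree below $K$, so $Z\le K-1$. Similarly $q_t$ is a polynomial in $\cos z_t$ of degree at most $2K$ that vanishes at $\pm1$, so $P\le K$. Thus $\chi\le3.3K/M$, and $A\le2$ because $q_t\le2/n$.

Slepian tapers need a separate argument. For $0<W<1/2$ they are the eigenvectors of the matrix $[\sin\{2\pi W(s-t)\}/\{\pi(s-t)\}]_{s,t}$, in decreasing order of the eigenvalues $\lambda_k$. We impose no relation between $K$ and $W$.

**Theorem 2.** *For all $1\le K\le n$ and $0<W<1/2$, the estimator with equal weights on the first $K$ Slepian tapers satisfies*
$$\kappa\asymp\frac Kn+\Big(\frac{KW}{n}\Big)^{1/2}\lesssim\frac1\zeta .$$

*Proof.* Put $x_t=t-(n-1)/2$, $p_t=t(n-t)$, $\sigma=\sin\pi W$ and $U_t=4\sigma^2x_t^2$. Slepian (1978) showed that $h_k$ is the eigenvector for the $(k+1)$th largest eigenvalue of the symmetric tridiagonal matrix $J$ with $J_{t,t}=x_t^2\cos2\pi W$ and $J_{t-1,t}=p_t/2$. In particular, each $h_k$ is symmetric or antisymmetric under time reversal.

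Let $\mathcal L=\frac12(n^2-1)\mathrm{Id}-2J$, with eigenvalues $\mu_0<\mu_1<\cdots$ and eigenvectors $h_0,h_1,\dots$. For a vector $g$ write $\nabla g_t=g_t-g_{t-1}$ and $F_t=p_t\nabla g_t$, so that $F_0=F_n=0$. Since $p_t+p_{t+1}=\frac12(n^2-1)-2x_t^2$,
$$(\mathcal Lg)_t=F_t-F_{t+1}+U_tg_t,\qquad g^{\mathrm T}\mathcal Lg=\sum_{t=1}^{n-1}p_t(\nabla g_t)^2+\sum_tU_tg_t^2. \tag{9}$$
Set $\Lambda=12K(K+n\sigma)$ and $b=\Lambda^{1/2}/n$. Then $b\asymp K/n+(KW/n)^{1/2}$.

*Step 1: $\mu_{K-1}\le\Lambda$.* If $K>n/2$, (9) gives $\|\mathcal L\|\le2n^2\le\Lambda$. Otherwise let
$$m=\big\lfloor\min\{n/(2K),\,(n/(K\sigma))^{1/2}\}\big\rfloor\ge1 .$$
Place $K$ tents $(m-|t-t_j|)_+$, with integer centres $2m$ apart, inside $\{0\le t<n:|x_t|\le Km\}$. The tents have disjoint supports, as do their differences. Each has squared norm at least $2m^3/3$, and squared differences summing to $2m$. On their span the Rayleigh quotient of $\mathcal L$ is therefore at most
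$$\frac{3n^2}{4m^2}+4\sigma^2K^2m^2\le\max(12K^2,3Kn\sigma)+4Kn\sigma\le\Lambda .$$
The min–max principle gives the claim.

*Step 2: separating the ends.* For integers $a,\tau\ge1$,
$$1-w(\tau)\le\tau^2\sum_{a<t\le n/2}|\nabla v_t|^2+4\sum_{t<a+\tau}q_t. \tag{10}$$
To see this, consider the pairs $(t,t+\tau)$ in (5). For those inside $[a,n-1-a]$ use $|v_{t+\tau}-v_t|^2\le\tau\sum_{t<i\le t+\tau}|\nabla v_i|^2$. For the others use $|v_{t+\tau}-v_t|^2\le2q_t+2q_{t+\tau}$. Then apply the symmetry under time reversal. Since $1-w\le2$, it suffices in the next two steps to treat $\tau$ below a fixed multiple of $1/b$.

*Step 3: upper bound when $n^2\sigma^2\ge4\Lambda$.* For $t\le n/4-1/2$ and $k<K$ we have $U_t\ge\Lambda\ge\mu_k$. Choose the sign of $h_k$ so that $h_{k,0}\ge0$. By (9), $F_{t+1}=F_t+(U_t-\mu_k)h_{k,t}$. By induction, $h_{k,t}$ is non-negative and non-decreasing up to $t=\lfloor n/4+1/2\rfloor$. As $h_k$ has unit norm, $h_{k,t}^2\le8/n$ for $t\le n/8$, and so $q_t\le8/n$ there.

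Let $\tau\le1/(24b)$ and $a=\lceil\tau\Lambda^{1/2}\rceil$, so that $a+\tau\le3\tau bn\le n/8$. We have $\sum_tp_t|\nabla v_t|^2\le\Lambda$ by Step 1, and $p_t\ge tn/2$ for $0\le t\le n/2$. Thus (10) gives
$$1-w(\tau)\le\frac{2\tau^2\Lambda}{an}+\frac{32(a+\tau)}{n}\lesssim\tau b .$$

*Step 4: upper bound when $n^2\sigma^2<4\Lambda$.* Now $n\sigma<49K$. Hence $\Lambda\lesssim K^2$, $\max_{0\le t<n}U_t\lesssim K^2$ and $b\asymp K/n$. Let $g$ be a unit vector in the span of $h_0,\dots,h_{K-1}$. By (9) and Step 1,
$$\sum_tp_t(\nabla g_t)^2\lesssim K^2,\qquad \sum_t(F_{t+1}-F_t)^2\lesssim K^4 .$$
For $1\le t\le n/2$ the first bound gives $\sum_{j\le t}F_j^2\lesssim tnK^2$. Apply the Cauchy–Schwarz inequality to
$$F_t^2=\sum_{j<t}(F_{j+1}-F_j)(F_{j+1}+F_j)\quad\text{and}\quad F_t=\sum_{j<t}(F_{j+1}-F_j).$$
This yields $F_t^2\lesssim\min\{K^3(tn)^{1/2},tK^4\}$, and so
$$(\nabla g_t)^2\lesssim\min\{K^3(tn)^{-3/2},\,K^4/(tn^2)\}. \tag{11}$$

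Some $j$ with $\lfloor n/2\rfloor\le j\le\lfloor3n/4\rfloor$ has $g_j^2\le4/n$. For $0\le t\le n/2$ and $t<i\le j$ we have $p_i\ge(t+1)n/4$. Therefore
$$g_t^2\le g_j^2+2\Big\{\sum_{t<i\le j}(\nabla g_i)^2\Big\}^{1/2}\lesssim K\{(t+1)n\}^{-1/2}.$$
In particular $g_t^2\lesssim K^2/n$ for $i_0\le t\le n/2$, where $i_0=\lfloor n/(2K^2)\rfloor$. The same holds for $t<i_0$, because the second bound in (11) gives $|g_t-g_{i_0}|\lesssim K^2i_0^{1/2}/n\lesssim Kn^{-1/2}$.

The maxima of $g_t^2$ and $(\nabla g_t)^2$ over all such $g$ are $Kq_t$ and $K|\nabla v_t|^2$. Hence, for $t\le n/2$,
$$q_t\lesssim\min\big[K/n,\{(t+1)n\}^{-1/2}\big]\quad(t\ge0),\qquad |\nabla v_t|^2\lesssim K^2(tn)^{-3/2}\quad(t\ge1).$$
Let $\tau\le n/(4K)$ and $a=\lceil\tau^2K^2/n\rceil$, so that $a+\tau-1\le n/2$. In (10), use the second bound on $q_t$ for $t<a-1$ and the first for the remaining $\tau+1$ terms. Then
$$1-w(\tau)\lesssim\frac{\tau^2K^2}{n^{3/2}a^{1/2}}+\Big(\frac{a-1}{n}\Big)^{1/2}+\frac{(\tau+1)K}{n}\lesssim\frac{\tau K}{n}.$$
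With Step 3 this proves $\kappa\lesssim b$.

*Step 5: lower bounds.* Since $\sum_tU_tq_t\le\Lambda$, the set $S=\{0\le t<n:|x_t|\le\Lambda^{1/2}/\sigma\}$ satisfies $\sum_{t\in S}q_t\ge3/4$. Its size is $|S|\le\min(n,3\Lambda^{1/2}/\sigma)$, and so
$$b=\frac{12K^2}{n\Lambda^{1/2}}+\frac{12K\sigma}{\Lambda^{1/2}}\lesssim\frac{K}{|S|}.$$
It follows that $1/\zeta=K\sum_tq_t^2\ge9K/(16|S|)\gtrsim b$.

For $0\le\tau\le1/(8\kappa)$, the Cauchy–Schwarz inequality and equality in (5) give
$$\sum_{t\in S}Q_{t,t+\tau}=\sum_{t\in S}\{q_t+v_t^{\mathrm T}(v_{t+\tau}-v_t)\}\ge\tfrac34-(2\kappa\tau)^{1/2}\ge\tfrac14 .$$
Thus $\nu(\tau)\ge1/(16|S|)$ for at least $1/(8\kappa)$ lags. By (1), $1/K\ge1/(128\kappa|S|)$, and so $\kappa\gtrsim b$. ∎

**Remark 2.** Under Assumption 1, Theorem 2.1 of Abreu & Romero (2017) gives bias $\mathcal O(W+\log n/K)$ for the single choice $K=\lfloor2nW\rfloor$. Theorem 2 of Karnik et al. (2022) allows any $K$ and gives $\mathcal O\{W+K^{-1}\sum_{k<K}(1-\lambda_k)\}$; its first term has a constant that is local in frequency, which ours does not. Theorem 2 improves these orders in each of three regimes.

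- For $K\ll nW$, the worst-case bias has order $(KW/n)^{1/2}\ll W$.
- For $K\asymp nW$, the leakage term disappears.
- For $K\ge4nW$, the bound of Karnik et al. does not tend to zero, since $\sum_k\lambda_k=2nW$. The true order is $K/n$.

By (4), the Slepian estimator is therefore consistent whenever $K\to\infty$ and $K/n\to0$, however $W$ is chosen. Averaging over disjoint segments changes neither $w$ nor $\zeta$, so $\kappa\lesssim1/\zeta$ also holds for the resulting Welch–multitaper combinations.

## 3 Bias correction to arbitrary order

### 3.1 Correction in the lag domain

The Fourier coefficients of $I_Q$ have expectation $w(\tau)\gamma(\tau)$. Whenever $w(\tau)\ne0$, the statistic
$$\tilde\gamma(\tau)=\frac1{2\pi w(\tau)}\int_{-\pi}^{\pi}I_Q(\omega)e^{i\omega\tau}\,\mathrm d\omega=\frac1{w(\tau)}\sum_tQ_{t,t+\tau}X_tX_{t+\tau}$$
is therefore unbiased for $\gamma(\tau)$. Define the corrected estimator
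$$\tilde I_Q(\omega)=\sum_{|\tau|\le L}\tilde\gamma(\tau)\cos\omega\tau .$$
This is the lag reshaping of Nuttall & Carter (1982). It is also the biased-basis fit of Astfalck et al. (2024a,b), taken with cosine bases and unweighted integrated least squares. We do not analyse their data-dependent weights.

Arbitrary-order bias is known for flat-top lag-windows (Politis & Romano, 1995). The next result obtains it from the output of any quadratic estimator, with no condition on the peak factor, and shows that the range of usable lags is optimal.

**Theorem 3.** *Let $Q$ be any matrix as in Definition 1, and take $L=\lfloor\zeta/(12\chi)\rfloor$.*

*(a) The estimator $\tilde I_Q$ is well defined. Under Assumption 1 its variance is at most four times the bound (4), and for all $\omega$ and all $r>0$,*
$$|\mathrm{bias}[\tilde I_Q(\omega)]|\le\sum_{|\tau|>L}|\gamma(\tau)|\le\Big(\frac{12\chi}{\zeta}\Big)^r\|\gamma\|_r .$$

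*(b) Let $Q$ be as in Example 2 and let $\omega$ be a multiple of $\pi/\ell$. For any integrable estimator $T$ of $f(\omega)$ that depends on the data only through the function $I_Q(\cdot)$, there is a Gaussian moving average process such that, for all $r>0$,*
$$|\mathrm ET-f(\omega)|\ge\Big(\frac{\chi}{5\zeta}\Big)^r\|\gamma\|_r>0 .$$

*Proof.* (a) By (7), $w(\tau)\ge1/2$ for $|\tau|\le L$. The bias is $-\sum_{|\tau|>L}\gamma(\tau)\cos\omega\tau$, and every lag in this sum exceeds $\zeta/(12\chi)$ in modulus. Further, $\tilde I_Q$ is the quadratic estimator with entries $Q_{s,t}/w(s-t)$ for $|s-t|\le L$ and zero otherwise. Its squared entries sum to at most $4/M$, so (4) gives the variance bound.

(b) The function $I_Q$ involves only those $X_t$ with $q_t>0$, and no two such times differ by $\ell$. Under either of the Gaussian processes $X_t=\epsilon_t\pm\epsilon_{t-\ell}$, these observations are independent $\mathcal N(0,2)$. Hence $\mathrm ET$ is the same for both. The two values $f(\omega)=2\pm2\cos\omega\ell$ differ by $4$, so one absolute bias is at least $2=\ell^{-r}\|\gamma\|_r$. Finally, (3) and Proposition 1 give $\ell\le2\zeta/B\le5\zeta/\chi$. ∎

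If $\chi$ is bounded, the corrected bias is $o(1/\zeta)$ under Assumption 1 alone. This holds even when the uncorrected bias is of order $\zeta^{-1/2}$. The proof of (a) also applies with $L=\lfloor1/(2\kappa)\rfloor$ and gives the bound $(2\kappa)^r\|\gamma\|_r$. By Theorem 2, every equally weighted Slepian estimator can thus be corrected to bias $\mathcal O(\zeta^{-r})$ when $\|\gamma\|_r<\infty$.

### 3.2 Computation

For positive semi-definite $Q$ with positive diagonal, Sheppard's formula gives
$$Z=\frac1\pi\sum_{t=0}^{n-2}\arccos\frac{Q_{t,t+1}}{(Q_{t,t}Q_{t+1,t+1})^{1/2}},$$
and $P$ is found by sorting the diagonal. By (6), the bounds (7) and the truncation point $L$ then depend on only two diagonals of $Q$. The sequence $w$ takes $K+1$ fast Fourier transforms of the tapers and their averaged window, and does not depend on the data. Once $I_Q$ is available at $2n$ equally spaced frequencies, the correction takes two further transforms.

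### 3.3 Comparison with arbitrary estimators

Theorem 3(b) concerns estimators that see only $I_Q$. We now allow any function of the data, and find the exact finite-sample variance that a given bias guarantee requires. The argument applies the information inequality along a least favourable one-parameter family, as Low (1995) did in the Gaussian white noise model.

Fix $\omega$, $r>0$ and a real number $0<L\le n$, and put
$$\rho(\tau)=\mathrm{sign}(\cos\omega\tau)\big(|\cos\omega\tau|-|\tau/L|^r\big)_+,\qquad V=2\sum_{|\tau|<L}\frac{\rho(\tau)^2}{n-|\tau|}.$$
Write $\mathrm{var}_0$ for the variance when the $X_t$ are independent standard Gaussian variables.

**Theorem 4.** *Let $T$ be any estimator based on $X_0,\dots,X_{n-1}$ such that*
$$|\mathrm ET-f(\omega)|\le L^{-r}\|\gamma\|_r \tag{12}$$
*for every Gaussian moving average process of finite order. Then $\mathrm{var}_0(T)\ge V$. If $r\ge1$ then $V\ge L/(64n)$.*

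*Conversely, if $w(\tau)\ne0$ for $|\tau|<L$, then $T_Q=\sum_{|\tau|<L}\rho(\tau)\tilde\gamma(\tau)$ satisfies (12) under Assumption 1. If $Q$ is Toeplitz then $\mathrm{var}_0(T_Q)=V$. If $Q$ is positive semi-definite and $3\chi L<\zeta$, then*
$$\mathrm{var}_0(T_Q)\le\frac{n}{M\zeta}\Big\{1-\Big(\frac{3\chi L}{\zeta}\Big)^{1/2}\Big\}^{-2}V .$$

*Proof.* We may assume $\mathrm{var}_0(T)<\infty$. Consider the Gaussian process with auto-covariance
$$\gamma_\delta(\tau)=1\{\tau=0\}+\delta\rho(\tau)/(n-|\tau|)\quad(|\tau|<L),$$
and zero at other lags. For small $|\delta|$ its spectral density is a positive trigonometric polynomial, so it is a moving average of finite order.

Write the covariance matrix of the sample $X$ as $\mathrm{Id}+\delta G$. The likelihood ratio is differentiable in mean square at $\delta=0$, with score $(X^{\mathrm T}GX-\mathrm{tr}\,G)/2$. The score has variance $\mathrm{tr}(G^2)/2=V/4$. By (12), $\mathrm E_0T=1$, and for small $\delta>0$,
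$$\mathrm E_\delta T-\mathrm E_0T\ge\delta\sum_{|\tau|<L}\frac{\rho(\tau)\cos\omega\tau-|\tau/L|^r|\rho(\tau)|}{n-|\tau|}=\frac{\delta V}{2}.$$
So the covariance of $T$ with the score is at least $V/2$, and $\mathrm{var}_0(T)\ge(V/2)^2/(V/4)=V$.

For every $x$, $\max(|\cos x|,|\cos2x|)\ge1/2$. If $r\ge1$, it follows that $\rho(\tau)^2+\rho(2\tau)^2\ge1/16$ for $1\le\tau\le L/8$. Hence $\sum_\tau\rho(\tau)^2\ge1+\lfloor L/8\rfloor/16\ge L/128$, which gives $V\ge L/(64n)$.

The estimator $T_Q$ satisfies (12) because $|\rho(\tau)-\cos\omega\tau|\le|\tau/L|^r$ for all $\tau$, and $\rho(\tau)=0$ for $|\tau|\ge L$. For independent standard Gaussian data the products $X_sX_t$, $s\le t$, are uncorrelated, so
$$\mathrm{var}_0(T_Q)=2\sum_{|\tau|<L}\rho(\tau)^2\,\nu(\tau)/w(\tau)^2 .$$
For Toeplitz $Q$, $\nu(\tau)/w(\tau)^2=1/(n-|\tau|)$. For positive semi-definite $Q$, $\nu(\tau)\le\sum_tq_tq_{t+\tau}\le\nu(0)=1/(M\zeta)$. The last claim then follows from (7) and $2\sum_\tau\rho(\tau)^2\le nV$. ∎

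Suppose that $r\ge1$ and that an estimator satisfies (12) with $\mathrm{var}_0(T)\lesssim1/M$. Theorem 4 forces $L\lesssim n/M$. When $M\zeta\asymp n$ and $\chi$ is bounded, the order $\zeta^{-r}$ in Theorem 3 is therefore optimal among all estimators of comparable variance.

## 4 Worked comparison with the AR(1) model

The three rates can be seen in closed form. Take the autoregression with $\gamma(\tau)=\phi^{|\tau|}$, $0<\phi<1$, so that $\|\gamma\|_1=2\phi/(1-\phi)^2$, and let $\omega=0$.

Bartlett's estimator has $w(\tau)=(1-|\tau|/\zeta)_+$, $A=1$ and $\chi\le1.14$. By (2) its absolute bias is exactly $(1-\phi^\zeta)\|\gamma\|_1/\zeta$, while Theorem 1 gives the bound $1.14\|\gamma\|_1/\zeta$.

The estimator of Example 2 with $B=1$ and $y=\ell^{-1/2}$ has $\chi\le2.14$. All terms in (2) have the same sign, so its absolute bias is at least $\phi(2\zeta)^{-1/2}$. This matches the order of the second term in (8).

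After the correction of Theorem 3, each of the two estimators has absolute bias $2\phi^{L+1}/(1-\phi)$, with its own value of $L$. In both cases this is at most $2\phi^{\zeta/26}/(1-\phi)$, and the variance remains $\mathcal O(1/M)$.
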